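\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\wto}{\rightharpoonup}

\title{A short proof of the existence of optimal controls\\ for a nonlinear kinetic Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Breiten and Kunisch showed that a finite horizon tracking problem with box constraints for a nonlocal kinetic flocking model has an optimal control, provided that the initial state is close to the Maxwellian and the interaction kernel has sufficient Sobolev regularity. A short and self-contained proof of this theorem is given. All nonlinear and control terms are collected in one velocity flux. An energy inequality bounds the state in terms of the flux, and dominated convergence identifies the weak limit of the fluxes along a minimizing sequence. Neither admissibility theory, artificial diffusion nor a compact embedding is used. The nonnegative, normalized kernel only has to be square integrable. For small initial perturbations and small controls, the same estimates give existence of the state and its uniqueness in the whole solution class.
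\end{abstract}

{\bf Keywords:} nonlinear kinetic Fokker-Planck equation, optimal control, weak continuity \\

{\bf MSC codes:} 35Q83, 35Q84, 49J20

\section{Introduction}\label{sec:intro}

This note is concerned with the controlled equation
\begin{equation}\label{eq:f}
 \partial_t f+v\cdot\nabla_x f+(U*\rho_{vf})\cdot\nabla_v f
 =(U*\rho_f)\,\nabla_v\cdot(\nabla_v f+vf)+u\,\alpha\cdot\nabla_v f,
 \qquad f(0)=f_0,
\end{equation}
on $(0,T)\times\R^d\times\R^d$ with $T<\infty$. Here $\rho_f=\int f\dd v$ and $\rho_{vf}=\int vf\dd v$, the control $u=u(t)$ is scalar, and $\alpha=\alpha(x)$ is a vector field. Our standing assumptions are
\begin{equation}\label{eq:ass}
 U\ge 0,\qquad \int_{\R^d}U\dd x=1,\qquad U\in L^2(\R^d),\qquad
 \alpha\in \big(L^2(\R^d)\cap L^\infty(\R^d)\big)^d .
\end{equation}
Without control, \eqref{eq:f} is the noisy version of the Cucker-Smale model \cite{CucS07} due to Duan, Fornasier and Toscani \cite{DuaFT10}, who studied smooth solutions near the Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$.

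The control problem was posed by Breiten and Kunisch \cite{BreK25}, building on their work on a linear kinetic equation \cite{BreK23}. They construct a solution for small data and small controls \cite[Theorem 10]{BreK25}. They then prove that an optimal control exists if the initial perturbation is small and $U\in W^{s+1,1}(\R^d)\cap H^s(\R^d)$ for some $s>d/2$ \cite[Theorem 12]{BreK25}. Their linear theory rests on the admissibility of the square root of a shifted Ornstein-Uhlenbeck operator and on a vanishing diffusion in $x$. To pass to the limit along a minimizing sequence, they bound the convolutions in \eqref{eq:f} and their time derivatives in Sobolev spaces, localize in $x$, and apply the Aubin-Lions lemma. We know of no other proof.

We reprove both theorems, with the same notion of solution and the same cost, under \eqref{eq:ass} alone; see Theorems \ref{thm:state} and \ref{thm:opt}. The simplification comes from treating the velocity flux as the unknown whose weak limit is taken. The state depends on the flux through a continuous affine map into functions that are continuous in time. Hence weak convergence of the fluxes gives weak convergence of the states \emph{at every time}. The value of a convolution at a point $x$ is a bounded linear functional of the state. The coefficients in \eqref{eq:f} therefore converge pointwise and boundedly, and this is enough to identify the limit. As a by-product, for small data and small controls we obtain uniqueness among all solutions, which was left open in \cite{BreK25}.

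Several ingredients are borrowed. The functional setting, the use of a contraction, and the Gronwall bound for minimizing sequences follow \cite{BreK25}. Lemma \ref{lem:A} is known, see \cite[Proposition 5.5]{HelN05}, \cite[Theorem 2.1]{ConG10} and \cite[Section 2]{BreK23}. Energy methods for kinetic equations whose source is a velocity divergence are developed in far greater generality in \cite{Albetal24,AusIN24}. The passage from weak to pointwise convergence under an integral operator is the classical argument for the compactness of Hilbert-Schmidt operators. A kernel structure is also used to obtain weak continuity, for an epidemic model, in \cite[Remark 3.2]{AzmS25}. Weakly convergent scalar controls in bilinear systems were treated in \cite{BalMS82}. None of these results is assumed below. We rely only on textbook functional analysis, semigroup theory and interior elliptic regularity.

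After fixing the notation and rewriting \eqref{eq:f}, we prove the energy inequality in section \ref{sec:lin}. Section \ref{sec:nonlin} contains the estimate of the flux and the construction of the state, and section \ref{sec:opt} the existence of optimal controls. The appendix recalls why the linear kinetic operator generates a semigroup.

\paragraph{Notation.} Let $Y=L^2(\R^{2d};\mu\dd x\dd v)$. The norm and inner product of both $Y$ and $Y^d$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. We set
\begin{align*}
 V_v&=\{y\in Y\mid \nabla_v y\in Y^d\}, & \|y\|_{V_v}^2&=\|y\|^2+\|\nabla_v y\|^2,\\
 \cW&=C([0,T];Y)\cap L^2(0,T;V_v), & \|y\|_{\cW}&=\max\big(\|y\|_{C([0,T];Y)},\|y\|_{L^2(0,T;V_v)}\big),
\end{align*}
and $\cH=L^2(0,T;Y^d)$. The formal adjoint of $\nabla_v$ in $Y$ is $\nabla_v^*G=v\cdot G-\nabla_v\cdot G$. For $G\in Y^d$ it is understood as the functional $\psi\mapsto\langle G,\nabla_v\psi\rangle$ on $V_v$. Two constants are used throughout:
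\[
 K=e^{3T/2},\qquad L=\max\big(1,\|U\|_{L^2},\|\alpha\|_{L^2},\|\alpha\|_{L^\infty}\big).
\]

\paragraph{The flux form of \eqref{eq:f}.} Write $f=\mu(1+y)$ and put
\[
 (a_y,b_y)=U*m_y,\qquad m_y(x)=\int_{\R^d}(1,v)\,y(x,v)\,\mu(v)\dd v\in\R\times\R^d .
\]
Then $U*\rho_f=1+a_y$, $U*\rho_{vf}=b_y$ and $\nabla_vf+vf=\mu\nabla_vy$. Since $\nabla_v\cdot(\mu G)=-\mu\nabla_v^*G$, equation \eqref{eq:f} becomes
\begin{equation}\label{eq:y}
 \dot y=(A+D)y+\nabla_v^*F(y,u),\qquad y(0)=y_0,
\end{equation}
where $Ay=\Delta_vy-v\cdot\nabla_vy-v\cdot\nabla_xy$, $Dy=v\cdot b_y$, and the flux is
\begin{equation}\label{eq:F}
 F(y,u)=b_y\,y-a_y\nabla_vy-u\,\alpha\,(1+y).
\end{equation}
This is the state equation of \cite{BreK25}. The terms denoted there by $h_1(y)$, $h_2(y)$, $Ny$ and $B$ are, in this order, $\nabla_v^*(a_y\nabla_vy)$, $-\nabla_v^*(b_yy)$, $-\nabla_v^*(\alpha y)$ and $-\nabla_v^*\alpha$.

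The functions $1,v_1,\dots,v_d$ are orthonormal in $L^2(\R^d;\mu\dd v)$, so Bessel's inequality gives $\|m_y\|_{L^2}\le\|y\|$. By the Cauchy-Schwarz inequality and Young's convolution inequality,
\begin{equation}\label{eq:ab}
 |(a_y(x),b_y(x))|\le L\|y\|\quad\text{for every }x\in\R^d,
 \qquad\quad \|Dy\|=\|b_y\|_{L^2}\le\|y\| .
\end{equation}

\section{The linear equation}\label{sec:lin}

As in \cite{BreK25}, the operator $A$ is the closure in $Y$ of its restriction to $C_0^\infty(\R^{2d})$. We set $Y_{-1}=\cD(A^*)'$ and $\cX=\cW\cap W^{1,2}(0,T;Y_{-1})$. The following standard facts are proved in the appendix.

\begin{lemma}\label{lem:A}
The operator $A$ generates a contraction semigroup on $Y$, and $C_0^\infty(\R^{2d})$ is a core for $A^*$. Both $\cD(A)$ and $\cD(A^*)$ embed continuously into $V_v$, and $\langle Ay,y\rangle=-\|\nabla_vy\|^2$ for $y\in\cD(A)$.
\end{lemma}

For $y_0\in Y$ and $G\in\cH$, the problem $\dot y=(A+D)y+\nabla_v^*G$, $y(0)=y_0$, is read as an integral equation in $Y_{-1}$, that is,
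\begin{equation}\label{eq:weak}
 \langle y(t)-y_0,\psi\rangle=\int_0^t\langle y,(A+D)^*\psi\rangle+\langle G,\nabla_v\psi\rangle\dd s
 \qquad\text{for all }\psi\in\cD(A^*),\ t\in[0,T].
\end{equation}

\begin{proposition}\label{prop:lin}
For $y_0\in Y$ and $G\in\cH$, exactly one $y\in C([0,T];Y)$ satisfies \eqref{eq:weak}. This function, denoted by $S(y_0,G)$, lies in $\cX$, and for all $t\in[0,T]$
\begin{equation}\label{eq:energy}
 \|y(t)\|^2+\int_0^t\|y\|_{V_v}^2\dd s\le K^2\Big(\|y_0\|^2+\int_0^t\|G\|^2\dd s\Big).
\end{equation}
In particular, $S\colon Y\times\cH\to\cW$ is linear and $\|S(y_0,G)\|_{\cW}\le K(\|y_0\|+\|G\|_{\cH})$.
\end{proposition}

\begin{proof}
Let first $y_0\in\cD(A)$ and $G\in C_0^\infty((0,T)\times\R^{2d})^d$, so that $\nabla_v^*G\in C^1([0,T];Y)$. As a bounded perturbation of a generator, $A+D$ is a generator. Hence there is a classical solution $y\in C^1([0,T];Y)\cap C([0,T];\cD(A))$, see \cite[Theorems 3.2.1 and 3.1.3]{CurZ95}. By Lemma \ref{lem:A} and \eqref{eq:ab},
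\[
 \tfrac{\mathrm d}{\mathrm dt}\|y\|^2=-2\|\nabla_vy\|^2+2\langle Dy,y\rangle+2\langle G,\nabla_vy\rangle
 \le-\|y\|_{V_v}^2+3\|y\|^2+\|G\|^2 .
\]
The left-hand side $E(t)$ of \eqref{eq:energy} thus obeys $\dot E\le3E+\|G\|^2$, which gives \eqref{eq:energy}. Such data are dense in $Y\times\cH$. The solution map therefore extends continuously to $Y\times\cH$ with values in $\cW$, and \eqref{eq:weak} and \eqref{eq:energy} persist. Since $\cD(A^*)$ embeds into $V_v$, identity \eqref{eq:weak} shows that $\dot y\in L^2(0,T;Y_{-1})$.

For uniqueness, let $y\in C([0,T];Y)$ satisfy \eqref{eq:weak} with zero data and put $w(t)=\int_0^ty\dd s$. As $A+D$ is closed, \eqref{eq:weak} says that $w(t)\in\cD(A)$ and $\dot w=(A+D)w$. Hence $\frac{\mathrm d}{\mathrm dt}\|w\|^2\le2\|w\|^2$ with $w(0)=0$, so $w=0$ and $y=0$.
\end{proof}

\section{The nonlinear equation}\label{sec:nonlin}

One estimate of the flux serves all later purposes.

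\begin{lemma}\label{lem:F}
For $y,z\in V_v$ and $u\in\R$ we have $\|F(0,u)\|\le L|u|$ and
\begin{equation}\label{eq:lip}
 \|F(y,u)-F(z,u)\|\le L\|y\|\,\|y-z\|_{V_v}+L\big(\|z\|_{V_v}+|u|\big)\|y-z\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(y,z)=b_yz-a_y\nabla_vz$. Pointwise, $|Q(y,z)|\le|(a_y,b_y)|\,|(z,\nabla_vz)|$, so that $\|Q(y,z)\|\le L\|y\|\,\|z\|_{V_v}$ by \eqref{eq:ab}. Now use $F(0,u)=-u\alpha$ and
\[
 F(y,u)-F(z,u)=Q(y,y-z)+Q(y-z,z)-u\alpha(y-z).\qedhere
\]
\end{proof}

In particular, $F(y,u)\in\cH$ whenever $y\in\cW$ and $u\in L^2(0,T)$. The next definition is \cite[Definition 8]{BreK25} in our notation.

\begin{definition}\label{def:sol}
A solution of \eqref{eq:y} is a function $y\in\cX$ that satisfies \eqref{eq:weak} with $G=F(y,u)$.
\end{definition}

By Proposition \ref{prop:lin}, the solutions are exactly the functions $y\in\cW$ with $y=S(y_0,F(y,u))$.

\begin{theorem}\label{thm:state}
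Assume \eqref{eq:ass} and let $\delta=1/(12K^2L)$. If $y_0\in Y$ and $u\in L^2(0,T)$ satisfy $\|y_0\|+L\|u\|_{L^2}\le\delta$, then \eqref{eq:y} has exactly one solution in $\cX$.
\end{theorem}

\begin{proof}
Put $\mathcal Ty=S(y_0,F(y,u))$ and $r=2K\delta=1/(6KL)$, and note that $\|u\|_{L^2}\le r$. For $y,z$ in the closed ball of radius $r$ about $0$ in $\cW$, Proposition \ref{prop:lin} and Lemma \ref{lem:F} give
\[
 \|\mathcal Ty-\mathcal Tz\|_{\cW}\le3KLr\|y-z\|_{\cW}=\tfrac12\|y-z\|_{\cW},
 \qquad \|\mathcal T0\|_{\cW}\le K\delta=\tfrac r2 .
\]
So $\mathcal T$ is a contraction of this ball into itself, and its fixed point $y$ is a solution.

Let $z$ be any solution, not necessarily in the ball. Then $e=y-z$ equals $S(0,F(y,u)-F(z,u))$, and \eqref{eq:energy} and \eqref{eq:lip} yield
\[
 \|e(t)\|^2+\int_0^t\|e\|_{V_v}^2\dd s\le2K^2L^2\int_0^t r^2\|e\|_{V_v}^2+\big(\|z\|_{V_v}+|u|\big)^2\|e\|^2\dd s .
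\]
Since $2K^2L^2r^2<1$, the first term on the right is absorbed on the left. The weight $(\|z\|_{V_v}+|u|)^2$ is integrable in time, so $e=0$ by Gronwall's inequality.
\end{proof}

\section{The optimal control problem}\label{sec:opt}

Fix $y_0\in Y$, $y_{\mathrm d}\in L^2(0,T;V_v)$, $\beta\ge0$, and $u^{\min},u^{\max}\in L^\infty(0,T)$ with $u^{\min}\le0\le u^{\max}$. Let
\[
 \Uad=\{u\in L^\infty(0,T)\mid u^{\min}\le u\le u^{\max}\ \text{a.e.}\}.
\]
A pair $(y,u)$ is \emph{feasible} if $u\in\Uad$ and $y$ is a solution of \eqref{eq:y}. The problem of \cite{BreK25} is to minimize
\begin{equation}\label{eq:J}
 \mathcal J(y,u)=\frac12\int_0^T\|y-y_{\mathrm d}\|_{V_v}^2\dd t+\frac\beta2\int_0^Tu^2\dd t
\end{equation}
over all feasible pairs. The controls need not be small, and no uniqueness of the state is presupposed.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:ass}. If $\|y_0\|\le\delta$, or more generally if there is at least one feasible pair, then $\mathcal J$ attains its minimum over the feasible pairs.
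\end{theorem}

The hypothesis on $U$ in \cite[Theorem 12]{BreK25} implies $U\in L^2(\R^d)$, so that result is contained in Theorem \ref{thm:opt}. Theorem \ref{thm:state} also has the following immediate consequence. It is a counterpart of \cite[Proposition 13]{BreK25} with a different smallness condition, which does not involve $y_{\mathrm d}$.

\begin{corollary}\label{cor:unique}
Assume \eqref{eq:ass} and $\|y_0\|+L\|\max(-u^{\min},u^{\max})\|_{L^2}\le\delta$. Then every $u\in\Uad$, and in particular every optimal control, has exactly one state.
\end{corollary}

The following lemma takes the place of the compactness arguments in \cite{BreK25}.

\begin{lemma}\label{lem:weak}
Let $\{y_n\}$ be bounded in $\cW$ and let $y\in\cW$. Suppose that $y_n\wto y$ in $L^2(0,T;V_v)$, that $y_n(t)\wto y(t)$ in $Y$ for every $t$, and that $u_n\wto u$ in $L^2(0,T)$. Then $F(y_n,u_n)\wto F(y,u)$ in $\cH$.
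\end{lemma}

\begin{proof}
Fix $\Phi\in\cH$ and set $\theta_n(t)=\langle\alpha(1+y_n(t)),\Phi(t)\rangle$. Define $\theta$ in the same way with $y$ in place of $y_n$. By \eqref{eq:F},
\begin{equation}\label{eq:pair}
 \langle F(y_n,u_n),\Phi\rangle_{\cH}
 =\int_0^T\langle y_n,b_{y_n}\cdot\Phi\rangle-\langle\nabla_vy_n,a_{y_n}\Phi\rangle-u_n\theta_n\dd t .
\end{equation}
According to \eqref{eq:ab}, the linear map $z\mapsto(a_z(x),b_z(x))$ is bounded on $Y$, uniformly in $x$. Thus $a_{y_n}\to a_y$ and $b_{y_n}\to b_y$ at every point $(t,x)$, with a uniform bound. Likewise $\theta_n(t)\to\theta(t)$ for a.e.\ $t$, and $|\theta_n(t)|\le L(1+\sup_k\|y_k\|_{\cW})\|\Phi(t)\|$. By dominated convergence,
\[
 b_{y_n}\cdot\Phi\to b_y\cdot\Phi\ \text{ in }L^2(0,T;Y),\qquad
 a_{y_n}\Phi\to a_y\Phi\ \text{ in }\cH,\qquad
 \theta_n\to\theta\ \text{ in }L^2(0,T).
\]
Each term in \eqref{eq:pair} therefore pairs a weakly convergent sequence with a strongly convergent one, and the limit is $\langle F(y,u),\Phi\rangle_{\cH}$.
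\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
If $\|y_0\|\le\delta$, Theorem \ref{thm:state} provides a feasible pair with $u=0$. So in either case there is a minimizing sequence $(y_n,u_n)$ of feasible pairs. Put $G_n=F(y_n,u_n)$, so that $y_n=S(y_0,G_n)$.

\emph{Step 1: bounds.} The cost and the constraints bound $k_n=\|y_n\|_{V_v}+|u_n|$ in $L^2(0,T)$. Lemma \ref{lem:F} with $z=0$ gives
\begin{equation}\label{eq:growth}
 \|G_n(t)\|\le Lk_n(t)\big(1+\|y_n(t)\|\big).
\end{equation}
Inserting this into \eqref{eq:energy}, we find
\[
 1+\|y_n(t)\|^2\le1+K^2\|y_0\|^2+2K^2L^2\int_0^tk_n^2\,\big(1+\|y_n\|^2\big)\dd s .
\]
By Gronwall's inequality $\{y_n\}$ is bounded in $C([0,T];Y)$, hence in $\cW$. By \eqref{eq:growth}, $\{G_n\}$ is bounded in $\cH$.

\emph{Step 2: the limit.} Along a subsequence, $G_n\wto\bar G$ in $\cH$ and $u_n\wto\bar u$ in $L^2(0,T)$. The set $\Uad$ is closed and convex in $L^2(0,T)$, so $\bar u\in\Uad$. Define $\bar y=S(y_0,\bar G)\in\cX$. The map $G\mapsto S(y_0,G)$ is affine and continuous from $\cH$ to $\cW$, and therefore preserves weak convergence. Consequently $y_n\wto\bar y$ in $L^2(0,T;V_v)$, and $y_n(t)\wto\bar y(t)$ in $Y$ for every $t$. Lemma \ref{lem:weak} now shows that $\bar G=F(\bar y,\bar u)$, so $(\bar y,\bar u)$ is feasible. Weak lower semicontinuity of the norms in \eqref{eq:J} gives $\mathcal J(\bar y,\bar u)\le\liminf_n\mathcal J(y_n,u_n)$, and $(\bar y,\bar u)$ is optimal.
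\end{proof}

\section{Conclusion}

The existence of optimal controls for \eqref{eq:f} has been reduced to the energy inequality \eqref{eq:energy}, the flux estimate \eqref{eq:lip} and dominated convergence. No derivative of $U$ enters, so the additional regularity of the kernel, whose necessity is raised as a question in \cite{BreK25}, can be replaced by $U\in L^2(\R^d)$ without velocity averaging. Smallness of $y_0$ serves only to produce one feasible pair. We have not addressed uniqueness of the state for large data or large controls. In the regime of Corollary \ref{cor:unique} the control-to-state map is single valued, which is a natural starting point for deriving optimality conditions.

\section*{Appendix}

The argument below adapts the cutoff proof of \cite[Proposition 5.5]{HelN05} and identifies the adjoint as in \cite[Section 2]{BreK23}.

\begin{proof}[Proof of Lemma \ref{lem:A}]
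On $C_0^\infty(\R^{2d})$ let $A_\pm=-\nabla_v^*\nabla_v\pm v\cdot\nabla_x$, so that $A=\overline{A_-}$. These operators are formal adjoints of each other, and $\langle A_\pm\varphi,\varphi\rangle=-\|\nabla_v\varphi\|^2$. Hence they are dissipative and closable, and their graph norms dominate the norm of $V_v$. The identity and the embedding into $V_v$ carry over to the closures.

We claim that $I-A_\pm$ has dense range. If $z\in Y$ is orthogonal to this range, then
\[
 z=\Delta_vz-v\cdot\nabla_vz\mp v\cdot\nabla_xz
\]
in the sense of distributions. Mollification in $x$ preserves this equation, so in proving $z=0$ we may assume that all $x$-derivatives of $z$ lie in $Y$. Then $(\Delta_x+\Delta_v-v\cdot\nabla_v)z\in L^2_{\mathrm{loc}}$, and $z\in H^2_{\mathrm{loc}}$ by interior elliptic regularity. For $\chi\in C_0^\infty(\R^{2d})$, taking the inner product with $\chi^2z$ gives
\[
 \|\chi z\|^2+\|\nabla_v(\chi z)\|^2=\|z\nabla_v\chi\|^2\pm\langle\chi z,z\,v\cdot\nabla_x\chi\rangle .
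\]
Choose $\chi(x,v)=\chi_1(x/R^2,v/R)$, where $\chi_1\in C_0^\infty(\R^{2d})$ equals $1$ near the origin. The right-hand side is $O(1/R)$ as $R\to\infty$, whence $z=0$.

By the Lumer-Phillips theorem, both closures generate contraction semigroups. Finally, $\overline{A_+}\subset A^*$, the operator $I-\overline{A_+}$ is onto, and $I-A^*$ is injective because $I-A$ is onto. Therefore $A^*=\overline{A_+}$.
\end{proof}

\end{document}
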